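\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TD}{\mathbb{T}_{\Delta}}
\newcommand{\fptas}{\mathsf{FPTAS}}
\newcommand{\fpras}{\mathsf{FPRAS}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\maxcut}{\operatorname{maxcut}}
\newcommand{\uncut}{\operatorname{uncut}}

\begin{document}

\title{A First-Moment Proof of Inapproximability for Antiferromagnetic\\
2-Spin Systems in the Tree Non-Uniqueness Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Results of Sly, of Galanis, \v{S}tefankovi\v{c} and Vigoda, and of Sly and Sun show that
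the uniqueness threshold of the infinite $\Delta$-regular tree is a barrier for approximate
counting. Fix $\Delta\geq 3$ and an antiferromagnetic 2-spin system in the non-uniqueness
region, other than the degenerate system of proper 2-colorings. Then, unless $NP=RP$, its
partition function has no $\fpras$ on $\Delta$-regular graphs. This covers the hard-core
model and the antiferromagnetic Ising model, with or without an external field.

We give a short proof of this theorem, which treats all these systems at once. The gadget
is a random bipartite graph, as usual, but its Gibbs distribution is never analyzed. We
bound its partition function from above in expectation, and from below for every gadget
that is tree-like near its terminals. The lower bound comes from a correlation inequality
that follows from the FKG inequality by induction on the edges. The two bounds agree up to
a polynomial factor, which suffices for a reduction from exact \textsc{Max-Cut}. The proof
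uses no second moment, concentration, free energy interpolation or PCP theorem.
\end{abstract}

\section{Introduction}

For antiferromagnetic 2-spin systems, approximating the partition function on
$\Delta$-regular graphs becomes hard at the point where the infinite $\Delta$-regular tree
$\TD$ undergoes a phase transition. The known proofs of hardness rest on a detailed
description of the Gibbs distribution of a bipartite gadget. In this paper we show that two
elementary inequalities can replace that description.

A 2-spin system has edge activities $B_1,B_2\geq 0$ and a vertex activity $\lambda>0$. On a
graph $G=(V,E)$ its partition function is
\[
Z_G(B_1,B_2,\lambda)=\sum_{\sigma\in\{0,1\}^V}
\lambda^{n_1(\sigma)}B_1^{m_1(\sigma)}B_2^{m_0(\sigma)},
\]
where $n_1(\sigma)$ counts the vertices with spin $1$, $m_i(\sigma)$ counts the edges whose
two ends have spin $i$, and $0^0=1$. The Gibbs distribution gives each $\sigma$ a
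probability proportional to its term in the sum. The system is \emph{antiferromagnetic} if
$B_1B_2<1$. The main examples are the \emph{hard-core model} ($B_1=0$, $B_2=1$) and the
\emph{antiferromagnetic Ising model} ($0<B_1=B_2=B<1$), which has no external field when
$\lambda=1$. If $B_1=B_2=0$, only proper 2-colorings have positive weight and the partition
function is easy to compute, so this case has to be excluded.

Truncate $\TD$ at depth $r$ and fix the spins of the leaves. If the law of the spin at the
root has a limit as $r\to\infty$ that does not depend on the fixed spins, the parameters lie
in the \emph{uniqueness region} of $\TD$. Otherwise they lie in the \emph{non-uniqueness
region}. For the hard-core model the latter is
$\lambda>\lambda_c(\TD)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$ \cite{Kelly}. For the
antiferromagnetic Ising model without external field it is $B<(\Delta-2)/\Delta$ (see
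\cite{SST}).

In the interior of the uniqueness region, the method of Weitz \cite{Weitz} gives an $\fptas$
for antiferromagnetic systems on $\Delta$-regular graphs \cite{SST,LLY}. We give a new proof
of the complementary statement.

\begin{theorem}\label{thm:main}
Let $\Delta\geq 3$. Fix real numbers $B_1,B_2\geq 0$ and $\lambda>0$ with $B_1B_2<1$ and
$(B_1,B_2)\neq(0,0)$, lying in the non-uniqueness region of $\TD$. Unless $NP=RP$, there is
no $\fpras$ for $Z_G(B_1,B_2,\lambda)$ on simple $\Delta$-regular graphs $G$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\Delta\geq3$. Unless $NP=RP$, on graphs of maximum degree at most $\Delta$ there is no
$\fpras$ for the partition function of
\begin{enumerate}
\item the hard-core model, for any fixed $\lambda>\lambda_c(\TD)$;
\item the Ising model without external field, for any fixed $0<B<(\Delta-2)/\Delta$.
\end{enumerate}
\end{corollary}

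The two parts of Corollary~\ref{cor:main} are Theorems 1 and 2 of Galanis,
\v{S}tefankovi\v{c} and Vigoda \cite{GSV16}. Their Theorem 3 is the hardness of general
antiferromagnetic systems under the extra hypothesis
$\sqrt{B_1B_2}\geq(\sqrt{\Delta-1}-1)/(\sqrt{\Delta-1}+1)$, so it is also contained in
Theorem~\ref{thm:main}. In the generality stated here, Theorem~\ref{thm:main} is due to Sly
and Sun \cite{SlySun}.

\subsection{Earlier Proofs}

Random bipartite graphs were introduced as gadgets by Dyer, Frieze and Jerrum \cite{DFJ}.
Sly \cite{Sly} proved hardness for the hard-core model just above $\lambda_c(\TD)$ by showing
that the terminals of his gadget are nearly independent once its phase is known. This uses
the second moment analysis of Mossel, Weitz and Wormald \cite{MWW}, small subgraph
conditioning, and a non-reconstruction estimate on the tree. The second moment analysis was
extended in \cite{GGSVY,GSV16}. In \cite{GSV15} its optimization step was replaced by a short
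argument with matrix norms, while the moment asymptotics and small subgraph conditioning
remain.

Sly and Sun \cite{SlySun} avoid the second moment. They compute the limiting free energy by
interpolation, separately for the hard-core and Ising models. From this they identify the
local weak limit of the Gibbs distribution on bipartite expanders, deduce near-independence
of the terminals, and reduce from the gap version of \textsc{Max-Cut}.

The proof below has none of these steps. Beyond calculus it quotes four classical facts:
the FKG inequality \cite{FKG}; that a bounded-degree bipartite configuration model is simple
with probability bounded away from zero \cite{BBK,Janson}; that \textsc{Max-Cut} is
$NP$-complete \cite{GJS}; and that $NP\subseteq BPP$ implies $NP=RP$ \cite{Ko}. In return it
says less about the gadget. We do not recover the near-independence of the terminals or the
local limit, which have other applications.

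\subsection{Related Work}

We keep Sly's way of joining gadgets along the edges of a \textsc{Max-Cut} instance.
Comparing a first moment with a lower bound that holds for every graph goes back to
\cite{DFJ}, where the lower bound is too crude to reach the threshold. The function $\phi$ in
our first moment bound is the matrix norm functional of \cite{GSV15}. Counting fixed points
with the Schwarzian derivative is a standard device of one-dimensional dynamics
\cite{Singer}.

Our lower bound is a relative of Ruozzi's theorem \cite{Ruozzi} that the Bethe approximation
never exceeds the partition function of an attractive binary model. This was conjectured by
Sudderth, Wainwright and Willsky \cite{SWW}, and another proof is in \cite{WJ}. We write the
edge weights in the form used for the loop series \cite{CC,SWW}. The closest work that we
know of is by Galanis and \v{S}tefankovi\v{c} \cite{GS26}, who use Ruozzi's theorem as a
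deterministic lower bound for the hard-core model on regular bipartite graphs, in the analysis
of a sampling algorithm. A reduction needs a sharp bound for every assignment of spins to the
terminals. We get it by strengthening the inequality to allow increasing vertex weights
(Lemma~\ref{lem:corr}), and it is this stronger form that can be proved by a short induction.
We know of no earlier source for that lemma or for its use in a reduction.

Recent papers study parameters that approach the threshold as the graph grows, for dense Ising
models \cite{GSV26} and for the hard-core model \cite{JLY}. The reduction in \cite{GSV26} also
controls the whole composed system instead of each gadget separately. In this paper the
parameters are fixed.

\section{Proof Outline}\label{sec:outline}

Fix $\Delta,B_1,B_2,\lambda$ as in Theorem~\ref{thm:main} and put $d=\Delta-1\geq2$. All
constants, including those in $O(\cdot)$, depend only on these parameters.

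On a $\Delta$-regular graph the vertex activity can be shared among the edges: the weight of
$\sigma$ is $\prod_{uv\in E}A(\sigma_u,\sigma_v)$, where $A_{00}=B_2$,
$A_{01}=A_{10}=\lambda^{1/\Delta}$ and $A_{11}=B_1\lambda^{2/\Delta}$. After renaming the two
spins if necessary,
\begin{equation}\label{eq:A}
A \text{ is symmetric and non-negative},\qquad A_{00},A_{01}>0,\qquad \det A<0.
\end{equation}
In Section~\ref{sec:tree} we multiply $A$ by a convenient positive constant, which changes the
partition function by a factor depending only on $|E|$. With this $A$ we define, for every
multigraph $G$,
\[
w_G(\sigma)=\prod_{uv\in E}A(\sigma_u,\sigma_v),\qquad Z_G=\sum_\sigma w_G(\sigma).
\]

An \emph{$(n,m)$-gadget} is a bipartite multigraph with sides $W_+\cup U_+$ and $W_-\cup U_-$.
Each of $W_\pm$ consists of $n$ vertices of degree $\Delta$, and each of $U_\pm$ consists of
$m$ vertices of degree $d$. The vertices of $U=U_+\cup U_-$ are the \emph{terminals}. A gadget
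has $N=\Delta n+dm$ edges. Let $\G(n,m)$ be the distribution obtained by matching the $N$
half-edges of one side with those of the other uniformly at random. A gadget is
\emph{$r$-good} if it is simple and every terminal is the root of a subgraph which is a
complete $d$-ary tree of depth $r$ and contains no other terminal.

For $\eta\in\{0,1\}^U$, let $Z_G(\eta)$ be the total weight of the configurations that agree
with $\eta$ on $U$. Non-uniqueness provides two positive, linearly independent vectors
$\yy^+,\yy^-\in\mathbb{R}^{\{0,1\}}$ which the tree recursion exchanges; see
\eqref{eq:fixed}. For $s\in\{+,-\}$ set
\[
P^s(\eta)=\prod_{u\in U_+}\yy^{s}(\eta_u)\prod_{u\in U_-}\yy^{-s}(\eta_u),
\qquad P(\eta)=\max\{P^+(\eta),P^-(\eta)\}.
\]
The next two lemmas say that $Z_G(\eta)$ is roughly $P(\eta)$.

\begin{lemma}\label{lem:upper}
There is a constant $C$ such that for all $n\geq1$, $m\geq0$ and $\eta\in\{0,1\}^U$,
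\[
\E_{G\sim\G(n,m)}\big[Z_G(\eta)\big]\leq (N+1)^2\,e^{Cm^2/n}\,P(\eta).
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
There is a positive integer $c_1$ with the following property. Let $M\geq2$ be an integer and
$r=c_1\lceil\log_2M\rceil$. Every $r$-good $(n,m)$-gadget $G$ with $m\leq M$ satisfies
\[
Z_G(\eta)\geq e^{-2}P(\eta)\qquad\text{for all }\eta\in\{0,1\}^U.
\]
\end{lemma}

To see why this is enough, replace each of the $h$ vertices of a graph $H$ by an independent
gadget, and each edge of $H$ by $2k$ edges between terminals. If each $Z_G(\eta)$ were one of
the product functions $P^\pm(\eta)$, the partition function would factorize, and each edge of
$H$ whose ends chose the same sign would cost a factor $e^{-\Theta(k)}$. The lower bound always
holds. The upper bound multiplies over independent gadgets, so Markov's inequality is needed
only once, for the whole graph. We lose a polynomial factor per gadget, and for a large enough
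polynomial $k$ the total loss is less than the cost of one edge of $H$.

Section~\ref{sec:tree} collects the facts we need about the tree. Lemma~\ref{lem:upper} is
proved in Section~\ref{sec:moment} and Lemma~\ref{lem:lower} in Section~\ref{sec:lower}.
Section~\ref{sec:hardness} gives the reduction.

\section{Fixed Points of the Tree Recursion}\label{sec:tree}

For $z\in[0,\infty]$ let
\[
f(z)=\left(\frac{A_{10}+A_{11}z}{A_{00}+A_{01}z}\right)^{d},\qquad g=f\circ f.
\]
By \eqref{eq:A}, $f$ is finite and continuous on $[0,\infty]$, and $f>0$, $f'<0$ on
$[0,\infty)$. Hence $g$ is increasing, with $g(0)>0$ and $g(\infty)<\infty$. We write $f^r$ and
$g^j$ for iterates.

Consider a rooted tree whose leaves have fixed spins. Its \emph{ratio} is the total weight of
the configurations with spin $1$ at the root, divided by the total weight of those with spin
$0$ there. A leaf has ratio $0$ or $\infty$, and a vertex whose subtrees have ratios
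$z_1,z_2,\dots$ has ratio $\prod_if(z_i)^{1/d}$. For $d$ children this is a geometric mean. By
induction on $r$,
\begin{equation}\label{eq:interval}
\text{the ratio of a complete $d$-ary tree of depth $r$ lies in the interval }
I_r:=f^r([0,\infty]),
\end{equation}
whatever the spins of the leaves.

The intervals $I_r$ are nested, and $I_{2j}=[g^j(0),g^j(\infty)]$. So they shrink to
$[Q^-,Q^+]$, where $0<Q^-\leq Q^+<\infty$ are the smallest and the largest fixed point of $g$.
If $Q^-=Q^+$, the ratio at the root of the truncated $\TD$ would tend to $f(Q^+)^{\Delta/d}$
for all spins of the leaves. Non-uniqueness therefore gives $Q^-<Q^+$. The map $f$ permutes the
fixed points of $g$ and reverses their order, so $f(Q^\pm)=Q^\mp$. It follows that $f$ has a
fixed point $Q^*\in(Q^-,Q^+)$.

\begin{lemma}\label{lem:tree}
The function $g(z)-z$ is positive on $(0,Q^-)\cup(Q^*,Q^+)$ and negative on
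$(Q^-,Q^*)\cup(Q^+,\infty)$. Moreover, $g'(Q^\pm)<1$.
\end{lemma}

\begin{proof}
The Schwarzian derivative $SF=F'''/F'-\frac32(F''/F')^2$ obeys the chain rule
$S(F_1\circ F_2)=((SF_1)\circ F_2)(F_2')^2+SF_2$. It vanishes for M\"obius maps and equals
$(1-d^2)/(2z^2)<0$ for $z\mapsto z^d$. Thus $Sf<0$, and then $Sg<0$, on $(0,\infty)$. Since
\[
\big((g')^{-1/2}\big)''=-\tfrac12\,(g')^{-1/2}\,Sg,
\]
the function $(g')^{-1/2}$ is strictly convex. By Rolle's theorem it takes the value $1$ at some
$z_1\in(Q^-,Q^*)$ and some $z_2\in(Q^*,Q^+)$. Hence $g'>1$ on $(z_1,z_2)$ and $g'<1$ outside
$[z_1,z_2]$. So $g(z)-z$ strictly decreases, increases and decreases on the three intervals cut
out by $z_1,z_2$, and its zeros in these intervals are $Q^-,Q^*,Q^+$.
\end{proof}

As $0<g'(Q^\pm)<1$, the endpoints of $I_{2j}$ converge to $Q^\pm$ at a geometric rate. We fix
a positive integer $c_1$ such that, for all integers $M\geq2$,
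\begin{equation}\label{eq:rate}
I_r\subseteq\big[e^{-1/M}Q^-,\,e^{1/M}Q^+\big]\qquad\text{when } r=c_1\lceil\log_2M\rceil .
\end{equation}

It remains to define $\yy^\pm$ and to normalize $A$. Powers of vectors and inequalities between
vectors are taken coordinatewise. For $b\in[0,1]$ let
\[
\pp_b=(1-b,\,b),\qquad \yy_b=\pp_b^{\,d/\Delta},\qquad
z(b)=\frac{\yy_b(1)}{\yy_b(0)}=\Big(\frac{b}{1-b}\Big)^{d/\Delta}.
\]
Define $p^\pm\in(0,1)$ by $z(p^\pm)=Q^\pm$, and let $\pp^\pm,\yy^\pm$ be the vectors
$\pp_b,\yy_b$ at $b=p^\pm$. The equation $f(Q^\mp)=Q^\pm$ says that $(A\yy^\mp)^d$ is
proportional to $\yy^\pm$, that is, $A\yy^\mp=\kappa_\pm(\pp^\pm)^{1/\Delta}$ for some
$\kappa_\pm>0$. Taking the inner product with $\yy^\pm$ gives
$\kappa_\pm=\yy^\pm\cdot A\yy^\mp$, so $\kappa_+=\kappa_-$ by the symmetry of $A$. We divide $A$
by this number, which does not change $f$. From now on,
\begin{equation}\label{eq:fixed}
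A\yy^\mp=(\pp^\pm)^{1/\Delta},\qquad (A\yy^\mp)^d=\yy^\pm,\qquad \yy^+\cdot A\yy^-=1.
\end{equation}

\section{First Moment Analysis}\label{sec:moment}

The first moment is controlled by a function of one variable,
\[
\phi(b)=(A\yy_b)(0)^\Delta+(A\yy_b)(1)^\Delta,\qquad b\in[0,1].
\]

\begin{lemma}\label{lem:max}
There is a constant $c_0>0$ such that $\phi(b)\leq\exp\big(-c_0\min_{s}(b-p^s)^2\big)$ for all
$b\in[0,1]$.
\end{lemma}

We first deduce Lemma~\ref{lem:upper}, and prove Lemma~\ref{lem:max} in
Section~\ref{sec:maxima}.

\subsection{The Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:upper}.]
Fix a configuration $\sigma$ that extends $\eta$. Give each half-edge the spin of its vertex, and
let $\alpha,\beta\in\{0,1\}^N$ list these spins on the $+$ side and the $-$ side respectively.
Let $b$ be the fraction of ones in $\beta$. Then $\E[w_G(\sigma)]$ is the average of
$\prod_iA(\alpha_i,\beta'_i)$ over the $\binom{N}{bN}$ rearrangements $\beta'$ of $\beta$. The
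product $\prod_i\yy_b(\beta'_i)$ is the same for all rearrangements, so
\[
\binom{N}{bN}\prod_{i}\yy_b(\beta_i)\cdot\E[w_G(\sigma)]
\leq\sum_{\beta'\in\{0,1\}^N}\prod_iA(\alpha_i,\beta'_i)\,\yy_b(\beta'_i)
=\prod_i(A\yy_b)(\alpha_i).
\]
The binomial distribution with parameters $N,b$ has its mode at $bN$, so
$\binom{N}{bN}\prod_i\pp_b(\beta_i)\geq 1/(N+1)$. Therefore
\[
\E[w_G(\sigma)]\leq(N+1)\prod_i(A\yy_b)(\alpha_i)\prod_i\pp_b(\beta_i)^{1/\Delta}.
\]
Group the factors by vertices. A vertex $v\in W_+$ contributes $(A\yy_b)(\sigma_v)^\Delta$,
which sums over $\sigma_v$ to $\phi(b)$. A vertex $v\in W_-$ contributes $\pp_b(\sigma_v)$, which
sums to $1$. For each of the $N+1$ possible values of $b$, we bound the sum over the
configurations with that value by summing the right side over all spins of $W_+\cup W_-$, with
$b$ held fixed. This gives
\begin{equation}\label{eq:first}
\E[Z_G(\eta)]\leq(N+1)^2\max_{b\in[0,1]}\ \phi(b)^n
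\prod_{u\in U_+}(A\yy_b)(\eta_u)^d\prod_{u\in U_-}\yy_b(\eta_u).
\end{equation}

Given $b$, choose the sign $s$ that minimizes $\delta=|b-p^{-s}|$. Let $1/C_0$ be the smallest
entry of $\pp^+$ and $\pp^-$. Then $\pp_b\leq e^{C_0\delta}\pp^{-s}$, hence
$\yy_b\leq e^{C_0\delta}\yy^{-s}$, and \eqref{eq:fixed} gives
$(A\yy_b)^d\leq e^{dC_0\delta}\yy^{s}$. By Lemma~\ref{lem:max}, the expression maximized in
\eqref{eq:first} is at most
\[
\exp\big(-c_0n\delta^2+\Delta C_0m\delta\big)P^s(\eta)
\leq\exp\Big(\frac{\Delta^2C_0^2}{4c_0}\cdot\frac{m^2}{n}\Big)P(\eta).\qedhere
\]
\end{proof}

\subsection{Locating the Maxima}\label{sec:maxima}

\begin{proof}[Proof of Lemma~\ref{lem:max}.]
On $(0,1)$ we use the variable $z=z(b)$, which is smooth in $b$ with positive derivative. Put
$a_i=A_{i0}+A_{i1}z$, and abbreviate $f=f(z)=(a_1/a_0)^d$ and $g=g(z)$. Then
$\phi=(a_0^\Delta+a_1^\Delta)/(1+z^{\Delta/d})^d$. Since $A$ is symmetric,
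$a_0+a_1f=(A_{00}+A_{01}f)+z(A_{10}+A_{11}f)$, and so
\[
\frac1\Delta\,\frac{\partial\log\phi}{\partial z}
=\frac{A_{10}+A_{11}f}{a_0+a_1f}-\frac{z^{1/d}}{1+z^{\Delta/d}}
=\frac{g^{1/d}}{1+zg^{1/d}}-\frac{z^{1/d}}{1+z^{\Delta/d}}
=\frac{g^{1/d}-z^{1/d}}{(1+zg^{1/d})(1+z^{\Delta/d})}.
\]
This is $g(z)-z$ times a smooth positive function. By \eqref{eq:fixed}, $\phi(p^\pm)=1$. The signs
in Lemma~\ref{lem:tree} now show that $\phi<1$ at all other points of $[0,1]$, and
$g'(Q^\pm)<1$ shows that $\log\phi$ has negative second derivative at $p^\pm$. Also $\phi$ is
positive and continuous on $[0,1]$. Hence $-\log\phi(b)/\min_s(b-p^s)^2$ extends to a positive
continuous function on $[0,1]$, and we take $c_0$ to be its minimum.
\end{proof}

\section{A Deterministic Lower Bound}\label{sec:lower}

We prove Lemma~\ref{lem:lower} first for two extreme assignments to the terminals, where it holds
for every gadget and without any loss. We then reach the other assignments by changing one
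terminal at a time.

\subsection{A Correlation Inequality}

We use the FKG inequality \cite{FKG} in the following form. Let $\mu$ be a probability distribution
on a finite product of two-element subsets of $\mathbb{R}$, and suppose that
\begin{equation}\label{eq:lattice}
\mu(x\vee x')\,\mu(x\wedge x')\geq\mu(x)\,\mu(x')\qquad\text{for all }x,x',
\end{equation}
where $\vee,\wedge$ are the coordinatewise maximum and minimum. Then any two non-decreasing
functions have non-negative covariance under $\mu$. Zero probabilities are allowed.

\begin{lemma}\label{lem:corr}
Let $(V,E)$ be a finite multigraph without loops. Let $\xi_v$, $v\in V$, be independent real random
variables of mean zero, each taking two values. Let $J\geq0$ be such that $1+J\xi_u\xi_v\geq0$
always holds for $uv\in E$. Then, for all non-negative non-decreasing functions $\psi_v$,
\begin{equation}\label{eq:corr}
\E\Big[\prod_{v\in V}\psi_v(\xi_v)\prod_{uv\in E}(1+J\xi_u\xi_v)\Big]
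\geq\prod_{v\in V}\E[\psi_v(\xi_v)].
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|E|$, for all choices of the $\psi_v$ simultaneously. For $E=\emptyset$ there is
equality. Let $R$ be the right side of \eqref{eq:corr}; we may assume $R>0$. Choose an edge $uv$,
let $X$ be the product inside the left expectation with the factor of this edge omitted, and let
$\Lambda=\E[X]$. By induction $\Lambda\geq R$. Write $\langle F\rangle=\E[XF]/\Lambda$.

The distribution underlying $\langle\cdot\rangle$ satisfies \eqref{eq:lattice}. Indeed,
\eqref{eq:lattice} is preserved under products of non-negative functions, it holds with equality for
functions of one coordinate, and it holds for an edge factor because
\[
(1+Jxy)(1+Jx'y')-(1+Jxy')(1+Jx'y)=J(x-x')(y-y').
\]
By the FKG inequality, the left side of \eqref{eq:corr} is
\begin{equation}\label{eq:step}
\Lambda\big(1+J\langle\xi_u\xi_v\rangle\big)\geq
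\Lambda\big(1+J\langle\xi_u\rangle\langle\xi_v\rangle\big).
\end{equation}

If $\langle\xi_u\rangle$ and $\langle\xi_v\rangle$ are both negative, this is at least
$\Lambda\geq R$. Otherwise we may assume that $a:=\langle\xi_u\rangle\geq0$. The right side of
\eqref{eq:step} is then $\E[X(1+Ja\xi_v)]$. This is the left side of \eqref{eq:corr} with the chosen
edge deleted and with $\psi_v$ replaced by
\[
\tilde\psi_v(x)=\psi_v(x)(1+Jax).
\]
The factor $1+Jax$ is non-negative on the values of $\xi_v$, since $a$ lies between the two values of
$\xi_u$. It is non-decreasing since $a\geq0$. So $\tilde\psi_v$ is non-negative and non-decreasing.
Finally $\E[\xi_v\psi_v(\xi_v)]\geq0$, as $\xi_v$ has mean zero and $\psi_v$ is non-decreasing, and thus
$\E[\tilde\psi_v(\xi_v)]\geq\E[\psi_v(\xi_v)]$. The induction hypothesis completes the proof.
\end{proof}

\subsection{The Two Extreme Assignments}

For $s\in\{+,-\}$, let $\eta^s$ assign spin $1$ to $U_s$ and spin $0$ to $U_{-s}$.

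\begin{lemma}\label{lem:extreme}
Every gadget $G$ satisfies $Z_G(\eta^s)\geq P^s(\eta^s)$ for both signs $s$.
\end{lemma}

\begin{proof}
By the symmetry between the sides we may take $s=+$. Define the non-negative matrix
\[
K_{ij}=\frac{A_{ij}}{\big(\pp^+(i)\,\pp^-(j)\big)^{1/\Delta}}.
\]
By \eqref{eq:fixed}, $\sum_jK_{ij}\pp^-(j)=1$ for each $i$, and $\sum_i\pp^+(i)K_{ij}=1$ for each $j$.
So the $2\times2$ matrix $(K_{ij}-1)$ has rows orthogonal to $\pp^-$ and columns orthogonal to $\pp^+$,
which forces
\[
K_{ij}=1+J\,(i-p^+)(p^--j)
\]
for some real $J$. Expanding the determinant gives $\det K=-J$. Since $\det A<0$, we get $J>0$.

Let the spins $\sigma_v$ be independent, with law $\pp^+$ on the $+$ side and $\pp^-$ on the $-$ side.
Put $\xi_v=\sigma_v-p^+$ on the $+$ side and $\xi_v=p^--\sigma_v$ on the $-$ side. These variables have
mean zero. For an edge $uv$ with $u$ on the $+$ side,
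\[
A(\sigma_u,\sigma_v)=\pp^+(\sigma_u)^{1/\Delta}\,\pp^-(\sigma_v)^{1/\Delta}\,(1+J\xi_u\xi_v).
\]
Multiply over the edges. A vertex of $W_\pm$ collects $\pp^\pm(\sigma_v)$, the probability of its spin,
and a terminal in $U_\pm$ collects $\yy^\pm(\sigma_v)$. Hence
\[
Z_G(\eta^+)=P^+(\eta^+)\ \E\Big[\prod_{uv\in E}(1+J\xi_u\xi_v)\ \Big|\ \sigma_U=\eta^+\Big].
\]
The event $\sigma_U=\eta^+$ says that $\xi_u>0$ for every terminal $u$. Apply Lemma~\ref{lem:corr} with
$\psi_u(x)=\mathbf{1}\{x>0\}$ for terminals and $\psi_v=1$ for the other vertices. It shows that the
conditional expectation is at least $1$.
\end{proof}

\subsection{Arbitrary Assignments}

\begin{proof}[Proof of Lemma~\ref{lem:lower}.]
Take $c_1$ from \eqref{eq:rate}. Let $u$ be a terminal and $T$ its tree of depth $r$. Counting degrees
shows that every edge of $G$ at a non-leaf vertex of $T$ belongs to $T$. Fix the spins of all vertices
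other than the non-leaf vertices of $T$. This fixes the other terminals, the leaves of $T$, and the
weights of all edges outside $T$. Apply \eqref{eq:interval} and \eqref{eq:rate} to $T$, and then sum over
the fixed spins of the non-terminals. For every $\eta$ we obtain
\begin{equation}\label{eq:flip}
e^{-1/M}Q^-\,Z_G(\eta^{u\to0})\leq Z_G(\eta^{u\to1})\leq e^{1/M}Q^+\,Z_G(\eta^{u\to0}),
\end{equation}
where $\eta^{u\to i}$ is $\eta$ with the spin of $u$ set to $i$.

Now pass from $\eta^s$ to a given $\eta$ by changing each terminal at most once. Changing a terminal of
$U_s$ from $1$ to $0$ divides $P^s$ by $Q^+$, and changing a terminal of $U_{-s}$ from $0$ to $1$ multiplies
$P^s$ by $Q^-$. In both cases \eqref{eq:flip} shows that the quotient $Z_G/P^s$ is multiplied by at least
$e^{-1/M}$. The quotient starts at $1$ or more by Lemma~\ref{lem:extreme}, and there are at most
$2m\leq2M$ changes. Thus $Z_G(\eta)\geq e^{-2}P^s(\eta)$ for both signs $s$.
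\end{proof}

\section{Hardness of Approximation}\label{sec:hardness}

For a multigraph $H$, possibly with loops, let $\uncut(H)=|E(H)|-\maxcut(H)$. A loop is never cut, and it
adds $2$ to the degree of its vertex. Put
\[
\theta=(\yy^+\cdot A\yy^+)(\yy^-\cdot A\yy^-)>0.
\]
By \eqref{eq:fixed}, the matrix $(\yy^s\cdot A\yy^{s'})_{s,s'}$ has determinant $\theta-1$. This determinant
also equals $\det A\cdot\det(\yy^+,\yy^-)^2$, which is negative because $Q^+\neq Q^-$. So $0<\theta<1$.

\begin{lemma}\label{lem:reduction}
Let $H$ be a multigraph on $h\geq1$ vertices, and let $k\geq1$ and $M\geq2$ be integers with
$k\deg_H(v)\leq M$ for all $v$. In expected time polynomial in $h$ and $M$ one can construct a random simple
$\Delta$-regular graph $\widehat H$ such that, with probability at least $19/20$,
\[
\log Z_{\widehat H}=k\uncut(H)\log\theta+O(h\log M).
\]
The number of vertices of $\widehat H$ is $2hM^{c_2}+4k|E(H)|$, for a constant $c_2$.
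\end{lemma}

We prove the lemma in Sections~\ref{sec:sample} and~\ref{sec:join}, after deriving the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}.]
It is $NP$-complete to decide, for a graph $H$ on $h\geq2$ vertices and an integer $0\leq t\leq|E(H)|$,
whether $\maxcut(H)\geq t$ \cite{GJS}. Let $H_0$ be a multigraph on the same vertices with $t$ parallel edges
between two of them and with $|E(H)|-t$ loops. Then $\maxcut(H_0)=t$. Put $\ell=h+|E(H)|$, $k=\ell^3$ and
$M=2k\ell$, and apply Lemma~\ref{lem:reduction} to $H$ and to $H_0$.

The graphs $\widehat H$ and $\widehat H_0$ have equally many edges, so the normalization of $A$ cancels:
\[
\frac{Z_{\widehat H}(B_1,B_2,\lambda)}{Z_{\widehat H_0}(B_1,B_2,\lambda)}
=\frac{Z_{\widehat H}}{Z_{\widehat H_0}}.
\]
Suppose there is an $\fpras$. Use it to estimate the numerator and the denominator on the left within a factor
$2$, each with failure probability at most $1/20$, and let $D$ be the quotient of the estimates. With
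probability at least $4/5$,
\[
\log D=\ell^3\big(\maxcut(H)-t\big)\log(1/\theta)+O(\ell\log\ell).
\]
When this holds and $\ell$ exceeds a constant, we have $D\geq2^{-\ell^2}$ if and only if $\maxcut(H)\geq t$.
Smaller instances are solved by exhaustive search. Stopping the algorithm after $20$ times a polynomial bound on
its expected running time adds at most $1/20$ to the error probability. Hence $NP\subseteq BPP$, and so
$NP=RP$ \cite{Ko}.
\end{proof}

The algorithm depends on $B_1,B_2,\lambda$ only through the $\fpras$ and finitely many integer constants. This is
why the parameters may be arbitrary real numbers.

\subsection{Sampling the Gadgets}\label{sec:sample}

Let $m\leq M$, $r=c_1\lceil\log_2M\rceil$ and $n=M^{c_2}$, where $c_2\geq2$ is a large integer constant. We check
that $G\sim\G(n,m)$ is $r$-good with probability bounded away from zero.

There is a constant $\rho>0$ such that a bipartite configuration model with degrees at most $\Delta$ and
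sufficiently many edges is simple with probability at least $\rho$ \cite{BBK} (see also \cite{Janson}). For the
trees, reveal the matching one edge at a time, by breadth-first search to depth $r$ from the terminals. Stop if an
edge leads to a terminal or to a vertex that was already reached. There are at most $L=4Md^r$ steps, and at most
$2L$ vertices are terminals or are ever reached. Each step matches a half-edge to a uniformly random unmatched
half-edge on the other side. So the search is stopped with probability at most $2\Delta L^2/(N-L)$. Since
$L=M^{O(1)}$ and $N\geq M^{c_2}$, this is at most $\rho/2$ for all $M\geq2$ once $c_2$ is large. If the search is not
stopped, it finds the required trees. Thus $G$ is $r$-good with probability at least $\rho/2$.

Being $r$-good can be tested in polynomial time by the same search. By rejection we can therefore sample $G$ from
$\G(n,m)$ conditioned on being $r$-good, in expected time polynomial in $M$. Conditioning multiplies the expectation
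of a non-negative variable by at most $2/\rho$. As $m^2\leq n$ and $N=M^{O(1)}$, Lemmas~\ref{lem:upper}
and~\ref{lem:lower} give a constant $c_3$ such that the conditioned gadget satisfies, for all $\eta$,
\begin{equation}\label{eq:sandwich}
Z_G(\eta)\geq e^{-2}\max_sP^s(\eta)\quad\text{always},\qquad\qquad
\E[Z_G(\eta)]\leq M^{c_3}\sum_sP^s(\eta).
\end{equation}

\subsection{Joining the Gadgets}\label{sec:join}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}.]
For each vertex $v$ of $H$, independently sample an $r$-good gadget $G_v$ as above, with $m=k\deg_H(v)$. For each
edge $vv'$ of $H$ and each sign $s$, add $k$ edges between $U_s(G_v)$ and $U_s(G_{v'})$. Call the added edges
\emph{links}. We choose them in a fixed way so that they form a perfect matching of all the terminals; for a loop,
both ends of its links lie in one gadget. The resulting graph $\widehat H$ is $\Delta$-regular and has the stated
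number of vertices. It is simple, since a link inside a gadget joins two vertices on the same side.

Let $\eta$ range over the assignments to all terminals, and let $\eta|_v$ be the part of $\eta$ in $G_v$. Then
\[
Z_{\widehat H}=\sum_\eta\ \prod_{v\in V(H)}Z_{G_v}(\eta|_v)\prod_{\text{links }uu'}A(\eta_u,\eta_{u'}).
\]
For $Y\in\{+,-\}^{V(H)}$, let $\Sigma(Y)$ be the same sum with each $Z_{G_v}$ replaced by $P^{Y_v}$. Because the
links form a perfect matching, $\Sigma(Y)$ is a product over the links:
\[
\Sigma(Y)=\prod_{vv'\in E(H)}
\Big[\big(\yy^{Y_v}\cdot A\yy^{Y_{v'}}\big)\big(\yy^{-Y_v}\cdot A\yy^{-Y_{v'}}\big)\Big]^k .
\]
The bracket equals $1$ if $Y_v\neq Y_{v'}$ and $\theta$ otherwise. So $\max_Y\Sigma(Y)=\theta^{k\uncut(H)}$. By
\eqref{eq:sandwich} and the independence of the gadgets,
\[
Z_{\widehat H}\geq e^{-2h}\,\theta^{k\uncut(H)}\quad\text{always},\qquad\qquad
\E[Z_{\widehat H}]\leq M^{c_3h}\sum_Y\Sigma(Y)\leq(2M^{c_3})^h\,\theta^{k\uncut(H)}.
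\]
By Markov's inequality, $Z_{\widehat H}\leq20\,\E[Z_{\widehat H}]$ with probability at least $19/20$. The lemma
follows.
\end{proof}

\begin{remark}
If one does use the PCP theorem, Lemma~\ref{lem:reduction} also gives hardness within an exponential factor, as in
\cite{SlySun}. For some $\gamma>0$ it is $NP$-hard, given a cubic graph $H$ on $h$ vertices and an integer
$0\leq t\leq3h/2$, to distinguish $\maxcut(H)\geq t$ from $\maxcut(H)\leq t-\gamma h$ \cite{BK}. To form $H_0$, pair
up the vertices and give each pair three edges, each either a loop or an edge joining the pair, with $t$ non-loops in
total. Take $M=6k$, with $k$ a large constant. The error $O(h\log k)$ is then a small fraction of the gap
$\gamma kh\log(1/\theta)$, and both graphs have $O(h)$ vertices. So, under the hypotheses of Theorem~\ref{thm:main},
there is a constant $\varepsilon>0$ such that, unless $NP=RP$, no randomized polynomial-time algorithm approximates the
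partition function of simple $\Delta$-regular graphs $G$ within a factor $e^{\varepsilon|V(G)|}$.
\end{remark}

\end{document}
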